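# When Correct Guidance Hurts: The Price of Informed Uncertainty Intervention in Federated Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

GUIDE-FBO steers an agent by enlarging its Gaussian process (GP) posterior uncertainty in recommended regions while leaving the posterior mean fixed. We ask whether this intervention is safe when the objective is drawn from the agent's own prior, in particular for Thompson sampling (TS). The answer depends on how much the guidance knows. Bounded guidance that carries no outside information about the objective preserves the standard Bayesian regret bound of GP-TS, however misleading it is. In contrast, a Gaussian bump centred exactly at the optimum can raise the regret from $\widetilde O(\sqrt T)$ to $\Omega(T)$. Between these extremes, guidance with $M$ possible transcripts gives regret $O(\sqrt{T\gamma_T(\log|\mathcal X|+M)})$, where $\gamma_T$ is the maximum information gain. The dependence on $T$ and $M$ is tight up to logarithms, so each bit of guidance can cost a factor $\sqrt2$. Multiplying all posterior standard deviations by at least $a$ replaces $M$ by roughly $M^{1/a^2}$, which is also tight. Finally, we determine, up to logarithms, the confidence width needed under unlimited guidance.

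## 1 Introduction

Bayesian optimization (BO) maximizes a costly function by fitting a GP to past evaluations and querying where the posterior is high or uncertain. In federated BO, agents with related objectives advise one another without pooling their data. Advice from another task can be wrong, so one wants a guarantee that following it does little damage.

GUIDE-FBO (Wei, Li and Wang, 2026) uses advice cautiously. Each agent fits its GP to its own observations only. Advice enters through the Federated Interventional GP (FI-GP), which multiplies the posterior standard deviation by a bounded field $S(x)\ge1$ when a query is chosen. Wei et al. combine this with several decision rules, including TS and the upper confidence bound (UCB). Their analysis covers UCB, which keeps its regret rate under arbitrary bounded guidance provided that the local confidence bounds hold.

Two obstacles stand in the way of a Bayesian counterpart. (I) *Loss of probability matching:* the maximizer of a rescaled sample is not distributed like the optimum, so the usual analysis of TS does not apply. (II) *Informed queries:* useful guidance depends on the objective. The query locations then carry information that the local GP ignores, so the local GP need not be the true posterior. This leads to our question: **is uncertainty intervention safe in the Bayesian model, and how does its cost depend on what the guidance knows?**

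We show that the first obstacle is harmless and the second is not. The paper makes three contributions.

- We bound the Bayesian regret of GUIDE-TS for every GP prior and every adaptive bounded intervention. The bound depends on the number of possible guidance transcripts, and we prove a matching lower bound.
- We show that perfectly correct guidance can cause linear regret, even with the correct prior, the correct noise level and a fixed domain.
- We show that a confidence width of $\widetilde O(\sqrt{\gamma_T\log|\mathcal X|})$ is valid under unlimited guidance. With the standard Bayesian width, GUIDE-UCB can have nearly linear regret.

## 2 Related Work and Problem Setup

### 2.1 Related Work

Earlier results fall into three groups.

The first group uses probability matching. Russo and Van Roy (2014) bound the Bayesian regret of GP-TS, and Takeno et al. (2024) sharpen the bound to $O(\sqrt{T\gamma_T\log|\mathcal X|})$. Takeno and Iwazaki (2026) bound the second moment of the regret and show that its tail can be polynomial. These proofs require exact posterior samples, that is, $S\equiv1$.

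The second group avoids probability matching. Agrawal and Goyal (2013), Abeille and Lazaric (2017) and Chowdhury and Gopalan (2017) obtain optimism through a uniform inflation that grows with the dimension or the information gain. Perneczky, Abeille and Janz (2026) use the Gaussian Poincaré inequality to control TS in generalized linear bandits after a warm-up. We use the same inequality together with that of Landau and Shepp (1970). The combination handles spatially varying inflation with no warm-up and no minimum amount of inflation.

The third group studies failures. Phan et al. (2019) show that approximate posteriors can give TS linear regret. The closest work is that of Hamidi and Bayati (2020), in which linear TS stalls for exponentially many rounds under a mismatched prior or noise level. They also note that an informed adversary who chooses the action sets can invalidate the posterior. Like theirs, our examples trap the agent at an uninformative point. Lattimore (2023) shows that adaptive designs widen frequentist confidence intervals. In spatial statistics, bias from locations that depend on the unknown field is called preferential sampling (Diggle et al., 2010).

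Our examples need no misspecification and no change of action set: a bounded, correct recommendation is enough. We measure its cost by counting transcripts, an idea from adaptive data analysis (Dwork et al., 2015).

### 2.2 Guided Bayesian Optimization

We follow one agent. Its objective $f\sim\mathcal{GP}(\mu_0,k)$ has continuous paths on a compact set $\mathcal X\subset\mathbb R^d$, with $k(x,x)\le2$. Any initial data are absorbed into the prior. In round $t$ the agent observes $y_t=f(x_t)+\epsilon_t$, where $\epsilon_t\sim\mathcal N(0,\tau^2)$. For a maximizer $x^*$ of $f$, the regret is
$$R_T=\sum_{t=1}^T\bigl(f(x^*)-f(x_t)\bigr).$$

The *local posterior* $p_{t-1}=\mathcal{GP}(\mu_{t-1},k_{t-1})$ is computed from the agent's history $\mathcal D_{t-1}$ by the usual regression formulas. Its standard deviation is $\sigma_{t-1}$. Let $\gamma_T$ be the maximum of $\frac12\log\det(I+\tau^{-2}[k(x_i,x_j)]_{i,j\le T})$ over all query sequences. The argument of Srinivas et al. (2010) gives, for every sequence,
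$$\sum_{t=1}^T\sigma_{t-1}^2(x_t)\le C_\gamma\gamma_T,\qquad C_\gamma=\frac4{\log(1+2\tau^{-2})}.\tag{1}$$

Put $f_0=f-\mu_0$. Let $K$ be the smallest size of the range of a measurable map $\pi:\mathcal X\to\mathcal X$ with $\mathbb E\sup_x|f_0(x)-f_0(\pi x)|^2\le T^{-2}$. Then $K\le|\mathcal X|$. If the paths have a square-integrable Lipschitz constant, as for squared exponential and Matérn-5/2 kernels, then $\log K=O(d\log T)$.

We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. The letters $c$ and $C$ denote positive absolute constants.

## 3 Methodology

### 3.1 Intervention with an Uncertainty Floor

Let $S_t:\mathcal X\to[a,b]$ be continuous, where $1\le a\le b$. We call $a$ the *floor*. GUIDE-TS draws $g_t\sim\mathcal{GP}(0,k_{t-1})$ and selects
$$x_t\in\arg\max_x\ \mu_{t-1}(x)+S_t(x)g_t(x).$$
GUIDE-UCB maximizes $\mu_{t-1}+\sqrt{\beta_t}\,S_t\sigma_{t-1}$. Wei et al. use $S_t=1+\lambda_tG_t$, where $G_t\in[0,1]$ is a weighted sum of Gaussian bumps and $\lambda_t=\lambda/\sqrt t$. Their method is the case $a=1$, $b=1+\lambda$.

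Inflation need not make the sample more optimistic. On two points with mean zero and $g=(Z,2Z)$, the field $S=(2,1)$ lowers the expected maximum to zero.

### 3.2 Measuring What the Guidance Knows

Let $\omega$ be outside randomness independent of $f$. Before round $t$ the agent receives a message $m_t$, which may depend on $f$, on $\omega$ and on the whole past. The field $S_t$ is a fixed function of $(\omega,\mathcal D_{t-1},m_1,\dots,m_t)$. The random seed for $g_t$ and the noise $\epsilon_t$ are then drawn independently of everything else.

The guidance has **size $M$** if the transcript $(m_1,\dots,m_T)$ takes at most $M$ values. Only messages that depend on $f$ through outside sources need to be counted. In particular, if the other agents' objectives are independent of $f$, the entire GUIDE-FBO exchange has size $1$. To see this, put their objectives, their noise and the protocol's seeds into $\omega$.

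For $M\ge1$, define $z_M\ge0$ and the *effective size* $\Lambda_a(M)$ by
$$\bar\Phi(z_M)=\frac1{2M},\qquad \Lambda_a(M)=\frac1{2\bar\Phi(z_M/a)}.$$
Then $\Lambda_1(M)=M$ and $\Lambda_a(1)=1$. Appendix A.1 shows that
$$M^{1/a^2}\le\Lambda_a(M)\le2\bigl(1+\sqrt{\log M}/a\bigr)M^{1/a^2}.\tag{2}$$

## 4 Theoretical Analysis

We treat guidance of bounded size, perfectly correct guidance, and unlimited guidance. All proofs are in Appendix A.

**Theorem 1 (Regret under guidance of size $M$).** *Let $\beta=2+2\log K$. Under any guidance of size $M$ with $1\le a\le S_t\le b$, GUIDE-TS satisfies*
$$\mathbb ER_T\le\Bigl(b\sqrt\beta+\sqrt{2\log M}+3b\sqrt{\Lambda_a(M)}\Bigr)\sqrt{C_\gamma T\gamma_T}+2b\sqrt\beta .$$

For $M=1$, this extends the rate of Takeno et al. (2024) from $S\equiv1$ to every adaptive bounded field. Thus unrelated peers change the bound only by a constant factor. For the original floor $a=1$, the rate is $\sqrt{T\gamma_T(\log K+M)}$.

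The next result shows that the dependence on $M$ cannot be removed, even for correct guidance. It uses the field generated by a single component from a peer that has already found the optimum.

**Theorem 2 (Linear regret under perfect guidance).** *Fix $\lambda,h>0$, and put $\kappa=e^{-2/h^2}$ and $\rho=\frac{\lambda\kappa(1-\kappa)}{3(1+\lambda)}$. Let $\mathcal X\subset\mathbb R^{n+2}$ consist of $o=(1,0,\mathbf 0)$ and all points $(0,w,u)$ with $w\in\{\pm1\}$ and $u\in\{\pm1\}^n$. Let*
$$f(v,w,u)=vV+wW+\frac\rho n\langle u,\theta\rangle,\qquad\tau=\frac\rho{\sqrt n},$$
*where $V,W,\theta_1,\dots,\theta_n$ are independent standard normals. Run GUIDE-TS with*
$$S_t(x)=1+\lambda_t\exp\Bigl(-\frac{\|x-x^*\|^2}{2h^2}\Bigr),\qquad\lambda_1=\lambda,\quad0\le\lambda_t\le\lambda .$$
*If $n\ge n_0(\lambda,h)$ and $T\le\exp\bigl(n/(3600(1+\lambda)^2)\bigr)$, then $\mathbb ER_T\ge c\rho^2T$.*

This prior is a zero-mean GP with a linear kernel. For $n\asymp\log T$, Theorem 1 gives regret $O(\sqrt T\log^{3/2}T)$ if the bump is removed, or if it is centred at the optimum of an independent copy of $f$. Centring it at the true optimum makes the regret linear.

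The cause is a selection effect. With constant probability, the first sample gets the sign of $W$ wrong. The bump then leads the agent to the best $u$ on the wrong side. The local GP does not know that this $u$ was chosen for being good, so it attributes the extra value to $W$ and underestimates the correct side. One guided query suffices, so the decay of $\lambda_t$ gives no protection.

**Theorem 3 (Matching lower bound).** *Let $M,T\ge2$ be integers, $a\ge1$ and $0<\lambda\le1$. There are a GP prior of rank $O(\log^3(MT))$ on $M+2$ points, a noise level $\tau\asymp\lambda/(a\log^{3/2}(MT))$, and guidance $G\in[0,1]$ of size $M$ with the following property. GUIDE-TS with $S_t=a(1+\lambda_tG)$, where $\lambda_1=\lambda$ and $0\le\lambda_t\le\lambda$, satisfies*
$$\mathbb ER_T\ge\frac{c\lambda^2}{a^2\log^4(MT)}\min\Bigl\{T,\sqrt{T\Lambda_a(M)}\Bigr\}.$$

For these priors, $\gamma_T$ and $\log K$ are polylogarithmic. Theorems 1 and 3 therefore identify the worst-case regret over such priors as $\sqrt{TM^{1/a^2}}$ throughout the range $M^{1/a^2}\le T$, up to factors polynomial in $a$, $1/\lambda$ and $\log(MT)$. A floor with $a^2\ge\log M$ makes the effective size bounded. A floor with $a^2\le\log M/\log T$ permits regret of order $T$, up to the same factors.

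When peers with related tasks send real vectors in every round, Theorem 1 is vacuous. The next result covers that case.

**Theorem 4 (Unlimited guidance).** *Let $\mathcal X$ be finite and $\gamma_T\le T/2$. Put $B=C\sqrt{(1+\gamma_T)\log(2|\mathcal X|)}$ for a sufficiently large absolute constant $C$. Under guidance of any size, for either decision rule and every $t\le T$,*
$$\mathbb E\exp(\zeta_t^2/B^2)\le2,\qquad\text{where }\ \zeta_t=\max_x\frac{|f(x)-\mu_{t-1}(x)|}{\sigma_{t-1}(x)}\ \text{ and }\ 0/0=0 .$$
*Moreover, GUIDE-TS with floor $a\ge B$ satisfies*
$$\mathbb ER_T\le b\bigl(4+\sqrt{2+2\log|\mathcal X|}\bigr)\sqrt{C_\gamma T\gamma_T}.$$

Wei et al. analyse GUIDE-UCB on the event that $\zeta_t\le\sqrt{\beta_t}$ in every round. By Theorem 4 and Markov's inequality, this holds up to time $T$ with probability $1-\delta$ if $\beta_t=B^2\log(2T/\delta)$. The factor $\gamma_T$ in this choice cannot be avoided.

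**Proposition 1 (Failure of the Bayesian confidence width).** *For every sufficiently large $n$, there are a GP prior on $2n+2$ points, with $\tau=n^{-2}$, and a time-independent field $G\in[0,1]$ with the following property. If $0<\lambda_t\le1$ and $2\log|\mathcal X|\le\beta_t\le n/10$ for all $t\le T$, then GUIDE-UCB with $S_t=1+\lambda_tG$ has $\mathbb ER_T\ge c(T-n)/n^6$.*

Here $\gamma_T=O(n\log(nT))$, so Theorem 4 gives the right width up to logarithms. Consider the standard Bayesian choice $\beta_t=2\log(|\mathcal X|\pi^2t^2/(6\delta))$ of Srinivas et al. (2010), with $\delta=1/T$. Taking $n=\lceil100\log T\rceil$ gives regret $\Omega(T/\log^6T)$.

This does not contradict Wei et al. They justify their confidence event by a bound on the RKHS norm of $f$, and that argument remains valid under guidance. Proposition 1 shows that the smaller Bayesian width cannot be substituted for theirs.

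## 5 Conclusion

In the Bayesian model, the worst-case cost of uncertainty intervention comes from the information in the guidance. Unrelated guidance preserves the regret bound of TS, while correct guidance can destroy it. At the original floor, the cost is exponential in the number of informative bits, and a higher floor reduces the exponent by the factor $1/a^2$.

Our lower bounds use constructed priors and idealized fields, rather than the output of the full GUIDE-FBO server. They do not show failure for a Matérn prior in fixed dimension. Theorem 3 establishes sharpness in $T$ and $M$, including the exponent $1/a^2$, but not in $\gamma_T$. These questions, and the case of noisy expected improvement, remain open.

## Appendix A: Lemmas and Proofs

### A.1 Gaussian Preliminaries

The hazard rate $H=\Phi'/\bar\Phi$ is positive and increasing, and $H(z)\le1+z$ for $z\ge0$. The logarithmic derivative of $\bar\Phi(as)/\bar\Phi(s)$ is $H(s)-aH(as)$. Hence, for $a\ge1$,
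$$s\mapsto\bar\Phi(as)/\bar\Phi(s)\ \text{ is nonincreasing on }[0,\infty).\tag{3}$$
So $\Lambda_a(L)$ is nondecreasing in $L$, while $\Lambda_a(L)/L$ is nonincreasing. It follows that
$$\Lambda_a(L)\le\Lambda_a(M)(1+L/M)\qquad(L,M\ge1).\tag{4}$$

For (2), write $2\bar\Phi(z)=e^{-z^2/2}\chi(z)$, where $\chi(z)=\mathbb Ee^{-z|Z|}\le1$ and $Z$ is standard normal. Jensen's inequality gives $\chi(z/a)\le\chi(z)^{1/a}\le\chi(z)^{1/a^2}$, which proves the lower bound. The upper bound follows from $z_M\le\sqrt{2\log M}$ and $\bar\Phi(z)\ge\Phi'(z)/(1+z)$.

We also use the **Landau–Shepp inequality**. If $Z$ is a centred Gaussian vector, $\mathcal C$ is closed and convex, and $\mathbb P(Z\in\mathcal C)\ge\Phi(s)$ with $s>0$, then $\mathbb P(Z\in a\mathcal C)\ge\Phi(as)$ for all $a\ge1$. Indeed, for standard $Z$ the set $\mathcal C$ contains the centred ball of radius $s$. Thus $a\mathcal C=\mathcal C+(a-1)\mathcal C$ contains the $(a-1)s$-neighbourhood of $\mathcal C$, and Gaussian isoperimetry applies.

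### A.2 The True Posterior

Let $\mathcal F_t$ be generated by $(\omega,\mathcal D_{t-1},m_1,\dots,m_t)$, and let $Q_t$ be the law of $f$ given $\mathcal F_t$.

**Lemma A.1.** *Under guidance of size $M$, there is an $\mathcal F_t$-measurable $L_t\ge1$ such that $Q_t\le L_t\,p_{t-1}$ as measures and $\mathbb EL_t\le M$.*

*Proof.* Fix a possible value $m$ of $(m_1,\dots,m_t)$, and let $E_m$ be the event that it occurs. Simulate an agent that receives $m$ regardless of $f$, using the same $f$, $\omega$, seeds and noise. Let $\mathcal D^m$ be its history after $t-1$ rounds.

The simulated queries depend on $f$ only through past observations. Hence the law of $f$ given $(\omega,\mathcal D^m)$ is the local posterior computed from $\mathcal D^m$.

On $E_m$ we have $\mathcal D_{t-1}=\mathcal D^m$. Put $q_m=\mathbb P(E_m\mid\omega,\mathcal D^m)$. Then, on $E_m$,
$$Q_t(\cdot)=\frac{\mathbb P(f\in\cdot\,,\ E_m\mid\omega,\mathcal D^m)}{q_m}\le\frac{p_{t-1}(\cdot)}{q_m}.$$
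Set $L_t=1/q_m$ on $E_m$. Then $\mathbb EL_t=\sum_m\mathbb P(q_m>0)\le M$. ∎

### A.3 One Round of Rescaled Sampling

Fix a local posterior $p$ with mean $\mu$, standard deviation $\sigma$ and centred sample $g$. Fix a continuous field $S$ with values in $[a,b]$. Let $Y=\max(\mu+Sg)$, let $\hat x$ be a measurable maximizer, and put $v^2=\mathbb E\sigma^2(\hat x)$.

**Lemma A.2.**

1. $\operatorname{Var}Y\le b^2v^2$.
2. *If $Q$ is a probability measure with $Q\le Lp$, then* $\mathbb E_Q\max f\le\mathbb EY+\frac32bv\sqrt{2\Lambda_a(L)}$.
3. $\mathbb EY-\mathbb E\mu(\hat x)\le b\sqrt\beta\,(v+2/T)$. *For finite $\mathcal X$, the left side is also at most $bv\sqrt{2+2\log|\mathcal X|}$.*

*Proof.* (1) Expand $g=\sum_iZ_i\psi_i$, where the $Z_i$ are independent standard normals, $\sum_i\psi_i^2=\sigma^2$, and the series converges uniformly almost surely. As a function of $Z_i$, the variable $Y$ is convex and Lipschitz, with subgradient $S(\hat x)\psi_i(\hat x)$. This is therefore its derivative almost surely. The Gaussian Poincaré inequality gives
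$$\operatorname{Var}Y\le\sum_i\mathbb E(\partial_iY)^2=\mathbb E[S^2(\hat x)\sigma^2(\hat x)]\le b^2v^2 .$$

(2) Let $F=\max(\mu+g)$. We first show that, for $s>0$,
$$\mathbb P(Y\le u)\ge\Phi(s)\quad\Longrightarrow\quad\mathbb P(F\le u)\ge\Phi(as).\tag{5}$$
The hypothesis forces $u\ge\max\mu$, since otherwise $\mathbb P(Y\le u)\le1/2$. Hence $Y\le u$ implies $g\le(u-\mu)/S\le(u-\mu)/a$. The convex set $\{\psi:\psi\le(u-\mu)/a\}$ thus contains $g$ with probability at least $\Phi(s)$. Its dilate by $a$ contains $g$ exactly when $F\le u$. Applying the Landau–Shepp inequality on finite sets that increase to a dense subset of $\mathcal X$ proves (5).

Now put $s_0=z_L/a$ and $r_0=\bar\Phi(s_0)^{-1/2}=\sqrt{2\Lambda_a(L)}$. For $r>r_0$, choose $s>s_0$ with $\bar\Phi(s)=r^{-2}$. Part 1 and Chebyshev's inequality give $\mathbb P(Y\le\mathbb EY+bvr)\ge\Phi(s)$. By (5) and (3),
$$Q(\max f>\mathbb EY+bvr)\le L\bar\Phi(as)=\frac{\bar\Phi(as)}{2\bar\Phi(as_0)}\le\frac{\bar\Phi(s)}{2\bar\Phi(s_0)}=\frac{r_0^2}{2r^2}.$$
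Integrating over $r>r_0$ gives $\mathbb E_Q\max f\le\mathbb EY+bv(r_0+r_0/2)$.

(3) The left side equals $\mathbb E[S(\hat x)g(\hat x)]\le b\,\mathbb E|g(\hat x)|$. The process $f_0$ has the law of $g$ plus an independent centred process. By Jensen's inequality, $\mathbb E\sup|g-g\circ\pi|^2\le T^{-2}$. In particular, $\sigma\circ\pi\le\sigma+1/T$.

Let $\Xi$ be the maximum of $|g|/\sigma$ over the range of $\pi$. Since $\mathbb P(\Xi>z)\le Ke^{-z^2/2}$, we have $\mathbb E\Xi^2\le\beta$. Also,
$$|g(\hat x)|\le\Xi\,\bigl(\sigma(\hat x)+1/T\bigr)+\sup|g-g\circ\pi| .$$
Cauchy–Schwarz gives the claim. For finite $\mathcal X$, take $\pi$ to be the identity. ∎

### A.4 Proof of Theorem 1

Condition on $\mathcal F_t$, and write $\mathbb E_t$ for the conditional expectation. Then $f\sim Q_t$ is independent of $g_t$. Let $Y_t$ and $v_t$ be the quantities of Appendix A.3 for round $t$, and decompose
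$$\mathbb E_t[f(x^*)-f(x_t)]=\mathbb E_t[\max f-Y_t]+\mathbb E_t[Y_t-\mu_{t-1}(x_t)]+\mathbb E_t[\mu_{t-1}(x_t)-f(x_t)].\tag{6}$$
Lemma A.2 bounds the first two terms. For the third, fix $x$ and $\eta>0$. Jensen's inequality and Lemma A.1 give
$$\exp\bigl(\eta\,\mathbb E_t[\mu_{t-1}(x)-f(x)]\bigr)\le L_t\exp\bigl(\eta^2\sigma_{t-1}^2(x)/2\bigr).$$
Optimizing $\eta$ and averaging over $x_t$ bounds the third term by $v_t\sqrt{2\log L_t}$. Thus (6) is at most
$$v_t\Bigl(\tfrac32b\sqrt{2\Lambda_a(L_t)}+b\sqrt\beta+\sqrt{2\log L_t}\Bigr)+\frac{2b\sqrt\beta}T .$$

By Lemma A.1 and (4), $\mathbb E\log L_t\le\log M$ and $\mathbb E\Lambda_a(L_t)\le2\Lambda_a(M)$. Take expectations and apply Cauchy–Schwarz to each product. The theorem follows by summing over $t$, because (1) gives $\sum_t(\mathbb Ev_t^2)^{1/2}\le\sqrt{C_\gamma T\gamma_T}$. ∎

### A.5 Proof of Theorem 2

Write $G$ for the bump and $u^*=\operatorname{sign}\theta$. Note that $\rho\le1/12$. Let $E$ be the event
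$$1\le W\le2,\qquad0.45\rho\le V-W\le0.55\rho,\qquad0.75\le\|\theta\|_1/n\le0.85 .$$
Since $\mathbb E|\theta_1|=\sqrt{2/\pi}\in(0.79,0.8)$, we have $\mathbb P(E)\ge c\rho$ for large $n$. On $E$, the optimum is $x^*=(0,1,u^*)$, and $f(x^*)-f(o)\ge0.2\rho$. Fix an objective in $E$.

Put $\varepsilon=\exp(-n/(1800(1+\lambda)^2))$. Except with probability $T\varepsilon$, all noise terms satisfy $|\epsilon_t|\le0.05\rho$. We use this bound below.

**Round 1.** With probability at least $c$, the first sample has coefficients $\hat V\le0$, $\hat W\le-1$ and $\|\hat\theta\|_1\le n$. Its rescaled value is then nonpositive at $o$ and at all points with $w=1$.

At $(0,-1,u^*)$ the rescaled value is at least $(1+\lambda\kappa)(|\hat W|-\rho)>0$. At every other point with $w=-1$ it is at most $(1+\lambda\kappa^2)(|\hat W|+\rho)$. The difference is at least $\lambda\kappa(1-\kappa)-2(1+\lambda)\rho>0$. Hence $x_1=(0,-1,u^*)$, and
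$$y_1=-W+\rho\|\theta\|_1/n+\epsilon_1,\qquad|y_1|\le W-0.7\rho .$$

**Samples away from $o$.** Queries at $o$ do not change the local posterior on $\mathcal X'=\mathcal X\setminus\{o\}$. All points of $\mathcal X'$ have the same prior variance, so $|\mu_1|\le|y_1|$ there.

The centred sample on $\mathcal X'$ is $g(w,u)=wg_W+\frac\rho n\langle u,g_\theta\rangle$, with $\operatorname{Cov}g_\theta\preceq I$. We have $\operatorname{Var}g_W\le2\tau^2$, because in the local model $-y_1$ estimates $W$ with that mean squared error. Thus each $g(w,u)$ has standard deviation at most $3\tau$, and $\mathbb E\max g\le2\tau+0.8\rho$.

If $u$ differs from $u^*$ in $j$ places, then $G\le\kappa^j$, and $2j\kappa^j\le h^2$. Therefore
$$\mathbb E\max G|g|\le\mathbb E\max_w|g(w,u^*)|+h^2\frac\rho n\mathbb E\|g_\theta\|_2\le(6+h^2)\tau .$$
So $\mathbb E\max S_tg\le0.85\rho$ for large $n$. By Gaussian concentration, $\max S_tg\le0.95\rho$ except with probability $\varepsilon$. In that case the rescaled sample is at most $W+0.25\rho$ throughout $\mathcal X'$.

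**Samples at $o$.** In round 2, the rescaled sample at $o$ exceeds $3$ with probability at least $\bar\Phi(3)$. Once $o$ has been queried, its empirical mean lies in $[W+0.4\rho,3]$. Its posterior mean is then at least $W+0.4\rho-3\tau^2\ge W+0.35\rho$, and its posterior standard deviation is at most $\tau$. So in each later round its rescaled sample is at least $W+0.3\rho$, except with probability $\varepsilon$.

The exceptional events have total probability at most $3T\varepsilon\le3\sqrt\varepsilon$, which tends to zero. Given $E$, we therefore have $x_1=(0,-1,u^*)$ and $x_2=\dots=x_T=o$ with probability at least $c$. Each of these queries has regret at least $0.2\rho$. ∎

### A.6 Proof of Theorem 3

**Construction.** Let $\ell=\max\{\ell_0,\log(MT)\}$ for a large absolute constant $\ell_0$. Put $s=\lambda/(a\ell)$ and $\tau=s/\sqrt\ell$.

Hoeffding's inequality for random sign vectors gives $M$ unit vectors in dimension $\lceil4\ell^3\rceil$ with pairwise inner products at most $1/\ell$. Let $\xi_1,\dots,\xi_M$ be their inner products with a standard Gaussian vector, and let $W$ be an independent standard normal. Define
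$$f(o)=0,\qquad f(A)=-\Delta W,\qquad f(P_j)=W+s\xi_j-1\quad(j\le M),$$
where $\Delta\in(0,1]$ is chosen below. The only message is $j^*=\arg\max_j\xi_j$, and $G$ is the indicator of $P_{j^*}$.

Put $N=\lfloor(\ell\Delta)^{-2}\rfloor$. Let $e_i$ be the noise at the $i$-th visit to $A$. Indexing the noise by visit does not change the law of the run.

**A good event.** Consider the following independent events, where hats denote the first sample.

- $-2\tau\le W\le-\tau$. This has probability at least $c\tau$.
- $z_M-\sqrt{2/\ell}\le\xi_{j^*}\le2\sqrt\ell$. By Slepian's inequality, $\xi_{j^*}$ stochastically dominates $\sqrt{1-1/\ell}\,\max_{j\le M}Z_j+Z_0/\sqrt\ell$ for independent standard normals $Z_j$. Since $z_M\le\sqrt{2\ell}$, the probability is at least $\frac12(1-e^{-1/2})-e^{-\ell}$.
- $|\epsilon_1|\le\tau$ and $\max_{n\le N}|\sum_{i\le n}e_i|\le2\tau\sqrt N$. By Kolmogorov's inequality, this has probability at least $1/2$.
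- $\hat W\ge2$ and $\max_j|\hat\xi_j|\le2\sqrt\ell$. This has probability at least $c$.

Their intersection has probability at least $c\tau$. Fix an outcome in it. The seeds from round 2 onward remain fresh.

In round 1 we have $s|\hat\xi_j|\le\lambda/2$ and $(1+\lambda)(\hat W-\lambda/2)>\hat W+\lambda/2$. So $P_{j^*}$ has the largest rescaled value among the $P_j$. That value is positive, while the values at $o$ and $A$ are not. Hence $x_1=P_{j^*}$, and $y:=y_1+1$ satisfies $y/s=\xi_{j^*}+O(\ell^{-1/2})$.

**The biased posterior.** Suppose that after round 1 the agent has queried only $o$ and $A$, the latter $n\le N$ times. Its local posterior for $W$ is $\mathcal N(J_n/\Pi_n,1/\Pi_n)$, where
$$\Pi_n=1+\frac1{s^2+\tau^2}+\frac{n\Delta^2}{\tau^2},\qquad J_n=\frac y{s^2+\tau^2}+\frac\Delta{\tau^2}\sum_{i\le n}(\Delta W-e_i).$$
Our parameter choices give $s^2\Pi_n=1+O(1/\ell)$ and $sJ_n=\xi_{j^*}+O(\ell^{-1/2})$, with absolute constants. Therefore
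$$J_n/\sqrt{\Pi_n}\ge z:=z_M-C/\sqrt\ell .$$
We have $z\ge0$ for large $\ell_0$, since $z_M\ge z_2>0$.

Querying $A$ requires a nonnegative rescaled sample there. As $S_t(A)=a$, this has probability at most $q:=\bar\Phi(z/a)\le1/2$. The hazard rate bound gives
$$q\le\bar\Phi(z_M/a)\,e^{C(1+z_M)/\sqrt\ell}\le C/\Lambda_a(M).$$
The number $q$ does not depend on $\Delta$, so we may set $\Delta=\min\{1,\ell^{-1}(2Tq)^{-1/2}\}$. Then $N+1>2Tq$.

Both $y$ and the local mean of $W$ are $O(s\sqrt\ell)$. Given $W$, the local mean of $s\xi_j$ has absolute value at most $|y-W|$. Thus each $f(P_j)$ has local mean at most $-1/2$ and local standard deviation at most $3s$. Since $S_t\le2a$, the probability of querying some $P_j$ in such a round is at most $Me^{-\ell^2/288}\le1/(12T)$.

**Counting queries.** Stop at time $T$, at the next query to any $P_j$, or at the $(N+1)$-th query to $A$, whichever comes first. The expected number of queries to $A$ up to and including this time is at most $(T-1)q$. By Markov's inequality, the number is at most $\frac32(T-1)q<N+1$ with probability at least $1/3$. A further query to some $P_j$ has probability at most $1/12$.

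So with probability at least $1/4$, the run reaches time $T$ and queries $o$ at least $(T-1)/4$ times. Each such query has regret at least $f(A)\ge\Delta\tau$. Hence $\mathbb ER_T\ge c\tau^2\Delta T$, and substituting $\tau$ and $\Delta$ proves the theorem. ∎

### A.7 Proof of Theorem 4

Write $f=\mu_0+\tau\langle\phi(\cdot),\theta\rangle$ with $\theta$ a standard Gaussian vector. Put $\phi_i=\phi(x_i)$, $\mathbf V=I+\sum_{i<t}\phi_i\phi_i^\top$ and $\mathbf e=\sum_{i<t}\phi_i\epsilon_i/\tau$. Then
$$f(x)-\mu_{t-1}(x)=\tau\phi(x)^\top\mathbf V^{-1}(\theta-\mathbf e),\qquad\sigma_{t-1}(x)=\tau\|\phi(x)\|_{\mathbf V^{-1}}.$$

**A reference design.** Let $\mathbf U$ be the analogue of $\mathbf V$ for the deterministic design that queries a point of maximal posterior variance $T$ times. Variances only decrease, so
$$T\log\bigl(1+\max_x\|\phi(x)\|_{\mathbf U^{-1}}^2\bigr)\le\log\det\mathbf U\le2\gamma_T .$$
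Since $2\gamma_T\le T$, this gives $\|\phi(x)\|^2_{\mathbf U^{-1}}\le4\gamma_T/T$ for all $x$. As $\phi\phi^\top\preceq\|\phi\|^2_{\mathbf U^{-1}}\mathbf U$, we also get $\mathbf V\preceq(1+4\gamma_T)\mathbf U$.

Split $\theta=\theta'+\theta''$ with $\theta''=\mathbf U^{-1}\theta$. Then
$$\mathbb E\|\theta'\|^2\le\operatorname{tr}(I-\mathbf U^{-1})\le\log\det\mathbf U\le2\gamma_T .$$
Let $\Xi=\max_x|\phi(x)^\top\theta''|/\|\phi(x)\|_{\mathbf U^{-1}}$. This is the largest absolute value of $|\mathcal X|$ centred Gaussians of variance at most one.

**The confidence bound.** For $\phi=\phi(x)$ and any query sequence,
$$\begin{aligned}|\phi^\top\mathbf V^{-1}\theta''|&=\Bigl|\phi^\top\theta''-\phi^\top\mathbf V^{-1}\sum_{i<t}\phi_i\,\phi_i^\top\theta''\Bigr|\\&\le\Xi\|\phi\|_{\mathbf U^{-1}}+\|\phi\|_{\mathbf V^{-1}}\Bigl(\sum_{i<t}(\phi_i^\top\theta'')^2\Bigr)^{1/2}\le2\sqrt{1+4\gamma_T}\;\Xi\,\|\phi\|_{\mathbf V^{-1}}.\end{aligned}$$
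Consequently,
$$\zeta_t\le\|\mathbf e\|_{\mathbf V^{-1}}+\|\theta'\|+2\sqrt{1+4\gamma_T}\;\Xi .$$

Theorem 1 of Abbasi-Yadkori et al. (2011) applies to any predictable design with conditionally 1-sub-Gaussian noise. It gives $\|\mathbf e\|_{\mathbf V^{-1}}^2\le\log\det\mathbf V+2\log(1/\delta)$ with probability at least $1-\delta$. We use it with a filtration that contains $f$ from the start. The three terms above then have sub-Gaussian norms $O(\sqrt{1+\gamma_T})$, $O(\sqrt{\gamma_T})$ and $O(\sqrt{(1+\gamma_T)\log(2|\mathcal X|)})$. The triangle inequality proves the first claim.

**The regret bound.** Condition on $\mathcal F_t$ and $f$. The sample at $x^*$ alone shows that $Y_t\ge f(x^*)$ with probability at least $\bar\Phi(\zeta_t/a)\ge\frac14e^{-\zeta_t^2/a^2}$. Lemma A.2(1) and Chebyshev's inequality then give
$$f(x^*)\le\mathbb E_tY_t+2bv_te^{\zeta_t^2/(2a^2)}.$$
Decomposing as in (6) and using Lemma A.2(3), the conditional regret is at most
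$$v_t\Bigl(2be^{\zeta_t^2/(2a^2)}+b\sqrt{2+2\log|\mathcal X|}+\zeta_t\Bigr).$$
We have $\mathbb Ee^{\zeta_t^2/a^2}\le2$ and $\mathbb E\zeta_t^2\le B^2\le b^2$. Cauchy–Schwarz, (1) and $2\sqrt2+1<4$ complete the proof. ∎

### A.8 Proof of Proposition 1

Let $U_i,\xi_i$ for $i\le n$ be independent standard normals. Put $\bar U=n^{-1/2}\sum_iU_i$, $\nu=\sqrt{2\log n}$ and $\Delta=n^{-3}$. Define
$$f(o)=\nu,\qquad f(A)=\nu-\Delta\bar U,\qquad f(P_{i,\pm})=U_i\pm\tau\xi_i .$$
Let $G=1$ at the better point of each pair, and $G=0$ elsewhere. Let $e_i$ be the noise at the first query to pair $i$, and put $\eta_i=|\xi_i|+e_i/\tau$.

Consider the event
$$-0.2\le\frac{\bar U}{\tau\sqrt n}\le-0.1,\qquad\max_i\Bigl|U_i-\frac{\bar U}{\sqrt n}\Bigr|\le\nu-\frac1n,\qquad\max_i|\eta_i|\le\sqrt n,\qquad\sum_i\eta_i\ge0.75n .$$
The first condition has probability at least $c\tau\sqrt n$. The others are independent of it and hold with probability tending to one. For the second, this uses $2n\bar\Phi(\nu-1/n)=O(1/\nu)$. Work on this event.

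The first query to the better point of pair $i$ returns $U_i+\tau\eta_i$. This is at most $\nu-1/n+n^{-3/2}$, and its absolute value is at most $\nu+1$. As long as only such queries have been made, the UCB indices satisfy the following for large $n$.

- In an unqueried pair, the better point has the strictly larger index. That index is at least $\sqrt{2\log(2n+2)}>\nu+1/n$.
- In a queried pair, both means are the observation times a factor in $[0,1]$, and both standard deviations are at most $3\tau$. The indices are at most $\nu-1/n+7n^{-3/2}<\nu$.
- The index of $o$ is $\nu$, and the index of $A$ is at most $\nu+\Delta\sqrt n(\nu+2)<\nu+1/n$.

Hence the first $n$ rounds query the better point of each pair once. The local posterior of $\bar U$ then has standard deviation at most $\sqrt2\tau$ and mean
$$\frac{\bar U+\tau n^{-1/2}\sum_i\eta_i}{1+2\tau^2}\ge\frac{\tau\sqrt n}2 .$$
Since $\beta_t\le n/10$, the index of $A$ is at most $\nu-\Delta\tau\sqrt n\,(1/2-1/\sqrt5)<\nu$. The agent therefore queries $o$. This leaves its posterior unchanged, so it queries $o$ in every remaining round.

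Each of these rounds has regret at least $0.1\Delta\tau\sqrt n$. Thus $\mathbb ER_T\ge c\Delta\tau^2n(T-n)=c(T-n)/n^6$. ∎
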